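# Exact One-step Objectives for Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, a predictor is learned from labeled training data and unlabeled test inputs. A *one-step approach* minimizes a single objective jointly over the predictor and an auxiliary model, such as a weight function. Existing objectives of this kind can prefer the worse of two predictors even with infinite data. In this paper, we determine for every bounded loss whether this is avoidable. A consistent one-step objective exists if and only if a sequential Rademacher complexity of the loss is $O(\sqrt T)$. In that case, the objective can be chosen to recover the test risk exactly, and to be jointly convex whenever the loss is convex. We also determine, up to constants depending only on the importance bound, the best possible conversion of objective error into excess test risk. Finally, we find the exact number of auxiliary outputs that an additive Lipschitz objective needs.

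## 1 Introduction

Covariate shift is the situation in which the input distribution changes between training and testing but the conditional distribution of the label does not (Shimodaira, 2000). The usual remedy has two steps: estimate the ratio of the input densities, called the *importance*, and minimize the weighted training loss.

Zhang, Yamane, Lu and Sugiyama (2020) merged these steps into one minimization over a predictor and a weight function. Their objective bounds half the squared test risk from above. For linear models, their guarantee is $\sqrt2$ times the best risk plus $O(n^{-1/4})$, although the objective itself is estimated to accuracy $n^{-1/2}$. This raises a question. Are the bias and the square root features of their particular bound, or are they the price of learning both models by one minimization?

In this paper, we show that the answer depends on the loss through a quantity from online learning. Let $\kappa_T\sqrt T$ be the sequential Rademacher complexity of the loss, with labels playing the role of hypotheses. Our results are as follows.

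- Among all one-step objectives with values in $[0,1]$, the smallest excess risk that an objective error of $1/T$ can guarantee has order $\kappa_T/T$ (Theorem 2).
- A consistent one-step objective exists if and only if $\kappa_T$ is bounded (Theorem 3). For example, Tukey's loss has one, while the tolerance loss $I(|a-y|>\rho)$ has none.
- For common losses there are exact objectives in closed form. They are jointly convex for the squared and softmax cross-entropy losses (Theorem 1).
- The number of auxiliary outputs needed is the affine dimension of the loss if its loss vectors lie on an ellipsoid, and one more otherwise (Theorem 4).

The lower bounds in the first two results assume no additivity, continuity or convexity of the objective, and no limit on the dimension of the auxiliary model.

## 2 Preliminaries

In this section, we define one-step objectives and review the closest work.

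### 2.1 Problem Formulation

Let $\mathcal A$ be the set of predictions and $\mathcal Y$ a measurable label space. Let $\ell\colon\mathcal A\times\mathcal Y\to\mathbb R$ be bounded, with each $\ell_a:=\ell(a,\cdot)$ measurable. Put
$$\mathcal H:=\{\ell_a-\ell_b: a,b\in\mathcal A\},\qquad D:=\sup_{h\in\mathcal H}\|h\|_\infty .$$
We assume $D>0$, and we fix $a_0\in\mathcal A$ and $G\ge2$.

A *problem* consists of an input space $\mathcal X$, a training input distribution, conditional label distributions $\eta_x$, and an importance $r\colon\mathcal X\to[0,G]$ with $\mathbb E_{\rm tr}[r]=1$. The test distribution has density $r(x)$ with respect to the training distribution. The test risk of $f\colon\mathcal X\to\mathcal A$ is
$$R(f):=\mathbb E_{\rm te}[\ell(f(x),y)]=\mathbb E_{\rm tr}[r(x)\ell(f(x),y)].$$
We write $\eta(v)$ for $\int v\,d\eta$.

A *one-step objective* consists of a set $\mathcal U$ and a real-valued functional $\Phi$, neither depending on the problem. To a predictor $f$ and an auxiliary model $g\colon\mathcal X\to\mathcal U$, it assigns
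$$J(f,g)=\Phi\big(\mathrm{law}_{\rm tr}(f(x),g(x),y),\ \mathrm{law}_{\rm te}(f(x),g(x))\big).\tag{1}$$
Thus $J$ sees no test labels, and it sees inputs only through the two models. Since $\mathcal A$ and $\mathcal U$ are arbitrary sets, we take models to be measurable and countably valued. Section 3.1 does not need the latter convention.

The *profile* of $J$ is $\bar J(f):=\inf_gJ(f,g)$. We call $J$

- *consistent* if $R(f')<R(f)$ implies $\bar J(f')<\bar J(f)$ in every problem;
- *exact* if $\bar J=\lambda R+C$, where $\lambda>0$ is fixed and $C$ depends only on the problem;
- *normalized* if its values lie in $[0,1]$;
- *additive* if $J(f,g)=\mathbb E_{\rm tr}[A(f(x),g(x),y)]+\mathbb E_{\rm te}[B(f(x),g(x))]$ with $A$ and $B$ bounded.

An additive objective is *jointly convex* if $A(\cdot,\cdot,y)$ and $B$ are convex. Consistency says that, over any hypothesis set, every minimizer of the profile minimizes the test risk. Its quantitative form is the *transfer function*
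$$\omega_J(\epsilon):=\sup\{R(f)-R(f'):\ \bar J(f)\le\bar J(f')+\epsilon\},$$
where the supremum is also over problems. If $J(\widehat f,\widehat g)\le\inf_{f\in\mathcal F}\bar J(f)+\epsilon$, then $\widehat f$ has excess risk at most $\omega_J(\epsilon)$ over $\mathcal F$. Let $\omega^*(\epsilon)$ be the infimum of $\omega_J(\epsilon)$ over normalized objectives.

### 2.2 Previous Work

For a loss with values in $[0,m]$, Zhang et al. (2020) minimize
$$\big(\mathbb E_{\rm tr}[g(x)\ell(f(x),y)]\big)^2+m^2\,\mathbb E_{\rm tr}[(g-r)^2].\tag{2}$$
The second term is the uLSIF criterion of Kanamori et al. (2009). Expanding it puts (2) in the form (1), up to a constant.

This objective is not consistent. Take the zero-one loss and two inputs with opposite labels, training masses $(3/4,1/4)$ and test masses $(0.52,0.48)$. A classifier that errs only on an input with training mass $p$ and test mass $q$ has profile $q^2/(1+p)$. Of the two constant classifiers, (2) therefore prefers the one with risk $0.52$.

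The recent TILT objective of Yamamoto and Wainwright (2026) is $\mathbb E_{\rm tr}[(f+g-y)^2]+\lambda\mathbb E_{\rm te}[g^2]$. It is jointly convex and needs no bound on $r$. However, its profile weights the squared loss by the relative importance $r/(1+\lambda r)$, so it recovers the test risk only as $\lambda\to0$. Doubly robust methods (Kato et al., 2023; Lee and Ma, 2025) target the test risk itself, but they fit their auxiliary models in a separate step.

Our definitions are modeled on surrogate regret bounds (Bartlett et al., 2006) and on the consistency of jointly learned quantizers and classifiers (Nguyen et al., 2009). Counting auxiliary outputs is analogous to calibration dimension (Ramaswamy and Agarwal, 2016), where the affine dimension of the loss also appears, and to elicitation complexity (Frongillo and Kash, 2021).

The closest mathematical work is by Kalton, Konyagin and Veselý (2008). They characterize differences of nonnegative quadratic forms by Hilbert space factorization, and quadratic forms that are differences of convex functions by a martingale inequality. Our two constructions parallel theirs. The martingale potential in Appendix A follows a method of Pisier (1975) and Burkholder, used in online learning by Srebro et al. (2011) and Foster et al. (2018). To our knowledge, the existence of consistent one-step objectives has not been characterized before.

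## 3 Proposed Method

In this section, we first give exact objectives in closed form. We then analyze all objectives for an arbitrary loss.

### 3.1 Exact One-step Objectives

Suppose that
$$\ell(a,y)=\Omega(a)+\Lambda(y)-\langle\theta(a),\phi(y)\rangle,\tag{3}$$
where all four maps are bounded and measurable, and $\theta,\phi$ take values in a separable Hilbert space. Let $\mu(x):=\mathbb E[\phi(y)\mid x]$ and
$$C:=-\mathbb E_{\rm te}[\Lambda]-\tfrac12\mathbb E_{\rm tr}[\|\mu\|^2+r^2].$$

**Theorem 1.** *(a) If $\|\theta(a)\|=1$ for all $a$, then*
$$J_1(f,v):=\mathbb E_{\rm tr}\big[\tfrac12\|v\|^2-\langle v,\phi(y)\rangle\big]+\mathbb E_{\rm te}\big[\Omega(f)-\langle v,\theta(f)\rangle\big]$$
*equals $R(f)+C+\frac12\mathbb E_{\rm tr}\|v-\mu-r\theta(f)\|^2$.*

*(b) In general, rescale $\theta$ and $\phi$ so that $\|\theta\|\le1/2$. For $g=(u,v)$ with $u$ real-valued, define*
$$J_2(f,g):=\mathbb E_{\rm tr}\Big[\frac{(u-\langle\theta(f),v\rangle)^2}{2(1-\|\theta(f)\|^2)}+\frac{\|v\|^2}2-\langle v,\phi(y)\rangle\Big]+\mathbb E_{\rm te}[\Omega(f)-u].$$
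*With $g_f:=(r+\langle\theta(f),\mu\rangle,\ \mu+r\theta(f))$, we have*
$$0\le J_2(f,g)-R(f)-C\le\mathbb E_{\rm tr}\|g-g_f\|^2.\tag{4}$$
*If $\mathcal A$ and $\Omega$ are convex and $\theta$ is affine, then $J_2$ is jointly convex.*

*Proof.* We have $J_1=\mathbb E_{\rm te}[\Omega(f)]+\mathbb E_{\rm tr}[\frac12\|v\|^2-\langle v,\mu+r\theta(f)\rangle]$. Complete the square and use
$$\|\mu+r\theta(f)\|^2=\|\mu\|^2+r^2+2r\langle\theta(f),\mu\rangle$$
to obtain (a).

For (b), apply (a) to $\tilde\theta=(\theta,\sqrt{1-\|\theta\|^2})$, $\tilde\phi=(\phi,0)$ and $\tilde v=(v,w)$. Then replace the variable $w$ by $u=\langle\tilde v,\tilde\theta(f)\rangle$. This turns $J_1$ into $J_2$, and
$$\|\tilde v\|^2=\langle g,M^{-1}g\rangle,\qquad M:=\begin{pmatrix}1&\theta(f)^\top\\ \theta(f)&I\end{pmatrix}\succeq\tfrac12I.$$
The gap in (a) becomes $\frac12\mathbb E_{\rm tr}\langle g-g_f,M^{-1}(g-g_f)\rangle$, which proves (4). Finally,
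$$\tfrac12\langle g,M^{-1}g\rangle=\sup_z\{\langle z,g\rangle-\tfrac12\langle z,Mz\rangle\}$$
is a supremum of affine functions of $(\theta(f),g)$. ∎

We restrict the auxiliary values to a closed ball containing all possible optimal values. Both objectives are then additive and exact.

**Remark 1.** Substituting $g=M(\widehat r,\widehat\mu)$ writes $J_2$ as the sum of a doubly robust risk estimate, the uLSIF criterion for $\widehat r$, and the least-squares criterion for $\widehat\mu$. Related composite losses are used in treatment effect estimation (Shi et al., 2019). The variable $g$ is what makes the problem jointly convex.

**Corollary 1.** *Let the integrands $A,B$ of $J_2$ be bounded by $M_0$ in absolute value. Let $(\widehat f,\widehat g)$ minimize the empirical version $\widehat J_2$ over $\mathcal F\times\mathcal G$, computed from independent samples of sizes $n_{\rm tr}$ and $n_{\rm te}$. Let $\mathfrak R_{\rm tr}$ and $\mathfrak R_{\rm te}$ be the Rademacher complexities of the two classes of integrands. With probability at least $1-\delta$,*
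$$R(\widehat f)\le\inf_{f\in\mathcal F,\,g\in\mathcal G}\big\{R(f)+\mathbb E_{\rm tr}\|g-g_f\|^2\big\}+2\mathfrak R_{\rm tr}+2\mathfrak R_{\rm te}+2M_0\sqrt{2\big(\tfrac1{n_{\rm tr}}+\tfrac1{n_{\rm te}}\big)\log\tfrac1\delta}.$$

*Proof.* Fix $(f,g)$ and let $Z=\sup_{\mathcal F\times\mathcal G}(J_2-\widehat J_2)-(J_2-\widehat J_2)(f,g)$. Then $J_2(\widehat f,\widehat g)\le J_2(f,g)+Z$. Symmetrization gives $\mathbb EZ\le2\mathfrak R_{\rm tr}+2\mathfrak R_{\rm te}$. Changing one sample point changes $Z$ by at most $4M_0/n_{\rm tr}$ or $4M_0/n_{\rm te}$. Apply McDiarmid's inequality and (4), and let $(f,g)$ approach the infimum. ∎

For linear-in-parameter models with bounded norms, finitely many outputs and Lipschitz $\Omega,\theta$, both complexities are $O(n^{-1/2})$ by vector contraction (Maurer, 2016). The factor $\sqrt2$ and the square root thus disappear. The approximation requirement also changes: $\mathcal G$ must approximate $g_f$ at a good $f$, and $g_f$ involves $\mu$ as well as $r$.

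### 3.2 Theoretical Analysis

We now drop assumption (3). Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and define
$$\kappa_T:=\frac1{\sqrt T}\sup\ \mathbb E\sup_{y\in\mathcal Y}\Big|\sum_{t=1}^T\sigma_th_t(y)\Big|.$$
The outer supremum is over *predictable* sequences, in which $h_t\in\mathcal H$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. So $\kappa_T\sqrt T$ is a sequential Rademacher complexity (Rakhlin et al., 2015). It depends on the loss alone and involves no hypothesis set. The Khintchine inequality
$$\mathbb E|\sigma_1+\dots+\sigma_T|\ge\sqrt{T/2}\tag{5}$$
(Szarek, 1976) and the triangle inequality give $D/\sqrt2\le\kappa_T\le D\sqrt T$.

**Lemma 1.** *Let $(\kappa,\varepsilon)=(\kappa_T,1/T)$ for some $T$, or let $(\kappa,\varepsilon)=(\sup_T\kappa_T,0)$ if this supremum is finite. There is an additive objective with values in $[-3,9]$ such that, in every problem and for every $f$,*
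$$0\le\bar J(f)-\frac{R(f)}{4G\kappa}-C\le\frac\varepsilon2,$$
*where $C$ depends only on the problem. It is jointly convex if $\mathcal A$ and every $\ell(\cdot,y)$ are convex.*

Lemma 1 is proved in Appendix A. The next theorem shows that its construction is optimal up to a factor depending only on $G$.

**Theorem 2.** *For every bounded loss and every integer $T\ge1$,*
$$\frac{\kappa_T}{70\,T}\le\omega^*(1/T)\le\frac{50\,G\,\kappa_T}{T}.$$

The proof is in Appendix B. The lower bound rests on an asymmetry. Revealing one more input feature can raise the test risk of a fixed predictor, because the feature may be correlated with both the importance and the loss. It cannot raise the profile, because $g$ is free to ignore the feature. We arrange for this to happen $T$ times in succession.

The objective in Theorem 2 may depend on $T$. For a single objective, we obtain a dichotomy.

**Theorem 3.** *The following are equivalent.*

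1. *There is a consistent one-step objective, not necessarily bounded or additive.*
2. *There is an exact, normalized, additive objective.*
3. *$\sup_T\kappa_T<\infty$.*

*If these hold and the loss is convex in the prediction, then the objective in item 2 can be taken jointly convex.*

The proof is in Appendix C.

## 4 Examples in Regression and Classification

In this section, we apply the theorems to specific losses.

**Binary classification.** For $a,y\in\{\pm1\}$, the zero-one loss is $(1-ay)/2$. Take $\theta(a)=a$, $\phi(y)=y/2$ and $v=fg$ in Theorem 1(a). Up to a constant, this gives the exact objective
$$\mathbb E_{\rm tr}\big[g(x)\big(\ell(f(x),y)-\tfrac12\big)\big]+\tfrac12\mathbb E_{\rm tr}[(g-r)^2].\tag{6}$$
So (2) becomes exact once the outer square is removed, the loss is centered and $g$ may be negative. The optimal weight is $r+\frac12-\mathbb E[\ell(f(x),y)\mid x]$.

**Convex losses.** The squared loss on bounded sets and the softmax cross-entropy loss with bounded logits satisfy (3) with $\Omega$ convex and $\theta$ linear. With linear-in-parameter models, minimizing $\widehat J_2$ is a convex program.

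**Tukey's loss.** Here $1-\ell(a,y)=(1-(a-y)^2/\rho^2)_+^3$. This is an even, compactly supported $C^2$ function of $a-y$. It therefore equals $\int\cos(\xi(a-y))\,\nu(d\xi)$ for a finite signed measure $\nu$. Expanding the cosine gives (3) in $L^2(|\nu|)^2$, so $J_2$ is exact.

**Losses with values in $\{0,1\}$.** Let $L$ be the Littlestone dimension of $\{\ell(\cdot,y):y\in\mathcal Y\}$. Let $S_T=\sup\mathbb E\sup_y\sum_{t\le T}\sigma_t\ell(a_t,y)$, with the supremum over predictable $a_t$. It is known that $S_T\asymp\min\{T,\sqrt{LT}\}$ with absolute constants (Ben-David et al., 2009; Alon et al., 2021).

Taking $h_t=\ell_{a_t}-\ell_{a_0}$ gives $\kappa_T\sqrt T\ge S_T-\sqrt T$. The inequality $\|v\|_\infty\le|v(y_0)|+\sup v-\inf v$, for any fixed label $y_0$, gives $\kappa_T\sqrt T\le\sqrt T+4S_T$. Since also $\kappa_T\ge1/\sqrt2$, Theorem 2 yields
$$\omega^*(\epsilon)\asymp_G\min\{\epsilon\sqrt{L+1},\ \sqrt\epsilon\},\qquad0<\epsilon\le1.$$
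By Theorem 3, a consistent objective exists exactly when $L<\infty$.

The tolerance loss $I(|a-y|>\rho)$ on the real line contains the threshold functions on an interval, so $L=\infty$. It has no consistent one-step objective, and the square root is unavoidable even if the objective is tuned to $\epsilon$.

**Intermediate exponents.** Fix $1<q\le2$. Let $\ell(a,y)=\langle a,y\rangle$ for sequences with $\|a\|_q\le1$ and $\|y\|_{q/(q-1)}\le1$. Applying $\frac12(|s+t|^q+|s-t|^q)\le|s|^q+|t|^q$ to each coordinate gives $\kappa_T\sqrt T\le2T^{1/q}$, and basis vectors attain this bound. Hence $\omega^*(\epsilon)\asymp_G\epsilon^{3/2-1/q}$. Every exponent between $1/2$ and $1$ occurs.

## 5 Auxiliary Dimension and Multi-class Classification

In this section, we ask when one weight function is enough, as it is in (6).

Let $\bar\ell_a$ be the class of $\ell_a$ modulo constant functions. Let $d$ be the dimension of the affine hull of $\{\bar\ell_a:a\in\mathcal A\}$, and assume $d\ge1$. Call the loss *ellipsoidal* if $d<\infty$ and all the $\bar\ell_a$ lie on one sphere for some Euclidean structure on that hull.

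Let $k(\ell)$ be the least $k$ for which there is a consistent additive objective with $\mathcal U\subset\mathbb R^k$ compact and every $A(a,\cdot,y)$ and $B(a,\cdot)$ Lipschitz. The Lipschitz condition excludes space-filling curves.

**Theorem 4.** *If the loss is ellipsoidal, then $k(\ell)=d$. Otherwise $k(\ell)=d+1$, which is infinite when $d=\infty$.*

The proof is in Appendix D. In particular, one output suffices exactly when $\bar\ell_a$ takes two values.

| Loss | $d$ | Ellipsoidal | $k(\ell)$ |
|---|---|---|---|
| Zero-one, $K$ classes | $K-1$ | yes | $K-1$ |
| Softmax cross-entropy, logits in a ball of $\mathbb R^K$ | $K-1$ | no | $K$ |
| Squared, on an interval | $1$ | no | $2$ |
| Tukey, on the real line | $\infty$ | no | $\infty$ |

Objectives (2) and (6) share a further feature: they use the prediction and the label only through the loss value. With three or more classes, this alone forces the square root.

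**Proposition 1.** *Consider the zero-one loss with $K\ge3$ classes. If a normalized objective depends only on $\mathrm{law}_{\rm tr}(\ell(f(x),y),g(x))$ and $\mathrm{law}_{\rm te}(g(x))$, then $\omega_J(1/T)\ge1/(12\sqrt T)$ for all $T$, whatever $\mathcal U$ is.*

The proof is in Appendix E.

## 6 Conclusion

We characterized the losses for which covariate shift can be corrected by one joint minimization. We also determined the optimal transfer function and the minimal auxiliary dimension.

Our lower bounds concern population objectives with an unrestricted auxiliary model. They are not sample complexity bounds, and they do not cover methods that rely on a restricted weight class. The sharp dependence on $G$ in Theorem 2 remains open, and we have not evaluated the objectives empirically.

## A Proof of Lemma 1

Let $V$ be the space of bounded measurable functions on $\mathcal Y$, with the supremum norm.

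**Step 1: a potential.** We construct a convex, 2-Lipschitz function $\Psi_0\colon V\to\mathbb R$ such that, for $v\in V$, $h\in\mathcal H$ and $s\in\mathbb R$,
$$2\|v\|\le\Psi_0(v)\le2\|v\|+1,\tag{7}$$
$$\Psi_0(v+sh)+\Psi_0(v-sh)-2\Psi_0(v)\le8\kappa^2s^2+\varepsilon/2.\tag{8}$$

First let $\varepsilon=1/T$ and take any $\kappa\ge\kappa_T$. Put $\beta=1/(2\kappa\sqrt T)$ and
$$\Psi_0(v):=\sup\ \mathbb E\Big[2\Big\|v+\beta\sum_{t\le N}\sigma_th_t\Big\|-\frac NT\Big].$$
The supremum is over predictable $h_t\in\mathcal H$ and bounded stopping times $N\ge0$.

Taking $N=0$ gives the lower bound in (7). For the upper bound, split time into blocks of length $T$. Since $0\in\mathcal H$, the sequence $I(t\le N)h_t$ is predictable and lies in $\mathcal H$. The block after time $jT$ thus has expected norm at most $\kappa\sqrt T\Pr(N>jT)$. Therefore
$$2\beta\,\mathbb E\Big\|\sum_{t\le N}\sigma_th_t\Big\|\le\mathbb E\lceil N/T\rceil\le\mathbb EN/T+1,$$
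which proves (7). As a finite-valued supremum of convex 2-Lipschitz functions, $\Psi_0$ is convex and 2-Lipschitz.

Taking one step along $h$ and then continuing nearly optimally shows that
$$\Psi_0(v)\ge\tfrac12[\Psi_0(v+\beta h)+\Psi_0(v-\beta h)]-1/T.$$
Let $q(t)=\Psi_0(v+t\beta h)+\Psi_0(v-t\beta h)-2\Psi_0(v)$. For an integer $k\ge1$, sum the last inequality at the points $v+j\beta h$, $|j|<k$, with weights $k-|j|$. This gives $q(k)\le2k^2/T$. Since $q$ is even and convex, interpolation gives $q(t)\le2(t^2+1/4)/T$ for all real $t$. Setting $t=s/\beta$ yields (8).

For $\varepsilon=0$, carry out this construction for every $T$ with $\kappa=\sup_T\kappa_T$. By (7) and Tychonoff's theorem, the resulting functions have a cluster point under pointwise convergence. It has all the required properties.

**Step 2: monotonicity.** Define $\Psi(v):=\inf\{\Psi_0(v+p):p\in V,\ p\ge0\}$. This function is convex, nondecreasing and 2-Lipschitz, and $0\le\Psi\le\Psi_0$. It satisfies (8), as one sees by using at $v\pm sh$ a $p$ that is nearly optimal at $v$.

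Fix a problem. Let $c(x)$ be the essential infimum of the family of functions $x\mapsto\Psi_0(w)-\eta_x(w)$ with $\|w\|\le1$. It is the pointwise infimum over a countable subfamily, indexed by a set $W\ni0$. In particular $c\le1$.

If $\|w\|>1$, then $\Psi_0(w)-\eta_x(w)\ge\|w\|>c(x)$ by (7). So every $w\in V$ satisfies $\Psi_0(w)-\eta_x(w)\ge c(x)$ almost surely. Given $v$, apply this to a sequence $w_n\ge v$ with $\Psi_0(w_n)\to\Psi(v)$. We obtain
$$\Psi(v)-\eta_x(v)\ge c(x)\quad\text{almost surely, for each }v\in V.\tag{9}$$

**Step 3: the objective.** Let $b_a=(\ell_a-\ell_{a_0})/(4\kappa)$. Since $\kappa\ge D/\sqrt2$, we have $\|b_a\|\le1/2$. On $\mathcal U=\{(u,v)\in\mathbb R\times V:|u|\le2,\ \|v\|\le3/2\}$, define
$$A(a,(u,v),y)=\max_{0\le\rho\le1}\big\{\Psi(v+\rho b_a)+u\rho-\rho^2/2\big\}-v(y),\qquad B(a,(u,v))=-u/G.$$
Then $-3/2\le A\le8$ and $|B|\le1$. If the loss is convex, then $(a,v)\mapsto v+\rho b_a$ is pointwise convex. As $\Psi$ is convex and nondecreasing, $A$ is then jointly convex.

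Write $\rho_x=r(x)/G$. We have $J(f,g)=\mathbb E_{\rm tr}[j_x(f(x),g(x))]$, where
$$j_x(a,u,v)=\max_{0\le\rho\le1}\big\{\Psi(v+\rho b_a)+u(\rho-\rho_x)-\rho^2/2\big\}-\eta_x(v).$$
Apply (9) to $v+\rho b_a$ for rational $\rho$, and extend it to all $\rho$ by continuity. Choosing $\rho=\rho_x$ then gives
$$j_x(a,u,v)\ge c(x)+\rho_x\eta_x(b_a)-\rho_x^2/2.\tag{10}$$
Almost surely, this holds simultaneously for the countably many values of $(f,g)$.

For the reverse inequality, fix $x$, $a$ and $w\in W$. Let $\chi(s)=\Psi(w+sb_a)$, and let $\gamma\in[-1,1]$ be a subgradient of $\chi$ at $0$. By (8) and $\chi(-s)\ge\chi(0)-\gamma s$,
$$\chi(s)\le\chi(0)+\gamma s+s^2/2+\varepsilon/2.$$
Choose $v=w-\rho_xb_a$ and $u=\rho_x-\gamma$, so that $(u,v)\in\mathcal U$. With $s=\rho-\rho_x$, all terms involving $s$ cancel, and we get
$$j_x(a,u,v)\le\Psi_0(w)-\eta_x(w)+\rho_x\eta_x(b_a)-\rho_x^2/2+\varepsilon/2.\tag{11}$$

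The function $j_x$ is continuous in $(u,v)$. So the infimum of the right side of (11) over $W$ also bounds the infimum of $j_x$ over the countably many pairs $(u,w-\rho b_a)$ with $u,\rho$ rational and $w\in W$. Selecting at each $x$ the first pair within a given tolerance of this bound defines a measurable, countably valued $g$.

Finally, $\mathbb E_{\rm tr}[\rho_x\eta_x(b_{f(x)})]=(R(f)-R(a_0))/(4G\kappa)$. Integrating (10) and (11) proves the lemma. ∎

## B Proof of Theorem 2

For the upper bound, take $J$ from Lemma 1 and normalize it as $(J+3)/12$. The transfer function at $1/T$ is then at most $4G\kappa_T(12+\frac12)/T=50G\kappa_T/T$.

The lower bound uses three tools.

**Refinement.** Suppose a probability space carries a label $y$ and a variable $r\in[1/2,3/2]$ with mean one. A random variable $x$ on this space defines a problem with input $x$ and importance $\mathbb E[r\mid x]$. If $x$ is a function of $x'$, then any pair of models of $x$ has the same two laws in (1) in both problems. Hence, for every predictor $f$ of $x$,
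$$\bar J_{x'}(f)\le\bar J_x(f).\tag{12}$$
This is the monotonicity in information familiar from Blackwell (1953).

**A calibration region.** Choose $a^+,a^-,y_0$ with $D':=\ell(a^+,y_0)-\ell(a^-,y_0)\ge D/2$. In the calibration region, the input is uniform on $[0,1]$, the label is $y_0$, and $r=1$. Predict $a^+$ on $[0,z]$ and $a^-$ elsewhere. As $z$ varies, the risk in this region moves linearly over an interval of length $D'$.

Consider this region alone, with $z=0,1/T,\dots,1$. A normalized profile rises by at most $1/T$ at one of these $T$ steps, while the risk rises by $D'/T$. Letting $D'\to D$ gives
$$\omega_J(1/T)\ge D/T.\tag{13}$$

**A chain of inputs.** The following lemma converts sequential complexity into equal increases of test risk.

**Lemma 2.** *Suppose $\kappa_T>D$. There is a finite probability space carrying $y$ and $r$ as above, inputs $x_0,\dots,x_T$ each a function of the next, and predictors $f_t$ of $x_{t-1}$ for $1\le t\le T$, with the following properties. Each $r_t:=\mathbb E[r\mid x_t]$ is independent of $y$, and*
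$$\mathbb E[r_{t-1}\ell(f_t,y)]=\mathbb E[\ell(f_t,y)],\qquad\mathbb E[r_t\ell(f_t,y)]=\mathbb E[\ell(f_t,y)]+\delta,$$
*where $\delta\ge(\kappa_T-D)/(23T)$ does not depend on $t$.*

*Proof.* For $v=\sum_{s\le T}\sigma_sh_s$, we have $\|v\|_\infty\le|v(y_0)|+\sup v+\sup(-v)$ and $\mathbb E|v(y_0)|\le D\sqrt T$. Since $\mathcal H=-\mathcal H$, the supremum of $\mathbb E\sup v$ over predictable sequences is at least $(\kappa_T-D)\sqrt T/2$. As $16\sqrt2<23$, there are predictable $a_s,b_s\in\mathcal A$ and a label $y=y(\sigma_1,\dots,\sigma_T)$ such that, with $h_s=\ell_{a_s}-\ell_{b_s}$,
$$S:=\mathbb E\sum_{s=1}^T\sigma_sh_s(y)\ge\frac{8\sqrt2}{23}(\kappa_T-D)\sqrt T.$$

Extend the independent signs $\sigma_s$ to $2-T\le s\le2T$, and put $a_s=b_s=a_0$ for $s\notin\{1,\dots,T\}$. Independently, draw an offset $\nu$ uniformly from $\{1-T,\dots,T\}$ and uniform signs $\zeta_1,\dots,\zeta_T$. With $\operatorname{sign}0=0$, set
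$$r=1+\tfrac12\operatorname{sign}(\zeta_1+\dots+\zeta_T),\qquad\xi_t=\zeta_t\sigma_{t+\nu},$$
$$x_t=\big(\nu,\ \xi_1,\dots,\xi_T,\ (\sigma_s)_{s\le t+\nu}\big).$$
Let $f_t=a_{t+\nu}$ if $\xi_t=1$, and $f_t=b_{t+\nu}$ otherwise. This is a function of $x_{t-1}$.

The vector $\xi$ is independent of $(\nu,\sigma)$. So $x_t$ determines $\zeta_1,\dots,\zeta_t$ and is independent of $(\zeta_{t+1},\dots,\zeta_T)$. It follows that $r_t=\mathbb E[r\mid\zeta_1,\dots,\zeta_t]$, which is independent of $y$.

Write $r_t=r_{t-1}+\zeta_te_t$, with $e_t$ a function of $\zeta_1,\dots,\zeta_{t-1}$. By symmetry and (5),
$$\mathbb Ee_t=\mathbb E[\zeta_tr]=\frac{\mathbb E|\zeta_1+\dots+\zeta_T|}{2T}\ge\frac1{2\sqrt{2T}}.\tag{14}$$
The signs $\zeta_1,\dots,\zeta_{t-1}$ are independent of $(\zeta_t,f_t,y)$. This proves the first identity. It also proves the second, with $\delta=\mathbb Ee_t\cdot\mathbb E[\zeta_t\ell(f_t,y)]$.

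Finally,
$$\ell(f_t,y)=\tfrac12(\ell_{a_{t+\nu}}+\ell_{b_{t+\nu}})(y)+\tfrac12\zeta_t\sigma_{t+\nu}h_{t+\nu}(y).$$
The index $t+\nu$ takes each value in $\{1,\dots,T\}$ with probability $1/(2T)$. Hence $\mathbb E[\zeta_t\ell(f_t,y)]=S/(4T)$ for every $t$. Together with (14), this gives the claim. ∎

We now finish the proof. By (13), we may assume $\kappa_T>D$. Mix the space of Lemma 2, with mass $1/3$, and the calibration region, with mass $2/3$. In problem $t$, the input reveals the region, together with $x_t$ or the point of $[0,1]$. Write $R_t$ and $\bar J_t$ for the risk and profile in this problem.

Put $f_{T+1}=a_0$. The numbers $\mathbb E[\ell(f_t,y)]$ differ by at most $D$, and $\frac23D'\ge\frac13D$. We can therefore extend each $f_t$ to the calibration region so that $R_{t-1}(f_t)$ is the same for all $t\le T+1$. Then
$$R_t(f_t)-R_t(f_{t+1})=\delta/3\qquad(1\le t\le T).$$

The $T+1$ numbers $\bar J_t(f_{t+1})$, $0\le t\le T$, lie in $[0,1]$. So for some $t\ge1$,
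$$\bar J_t(f_t)\le\bar J_{t-1}(f_t)\le\bar J_t(f_{t+1})+1/T,$$
where the first inequality is (12). Thus $\omega_J(1/T)\ge(\kappa_T-D)/(69T)$. Combining this with (13) gives $\kappa_T/T\le70\,\omega_J(1/T)$. ∎

## C Proof of Theorem 3

Lemma 1 shows that item 3 implies item 2, including the convexity claim. Item 2 implies item 1 by definition.

Suppose now that $J$ is consistent and $\sup_T\kappa_T=\infty$. We construct uncountably many disjoint intervals, as in Debreu's (1954) argument that the lexicographic order has no real-valued representation.

Choose masses $p_q>0$, indexed by the rationals $q\in(0,1)$, with sum $1/10$. Let region $q$ have mass $p_q$ and carry a space from Lemma 2 with parameters $T_q,\delta_q$. Since $\kappa_T$ is unbounded, we can ensure
$$p_qT_q\delta_q>D/5.$$
Add a calibration region of mass $9/10$. Starting from $z=1/2$, it can change the risk by any amount in $[-D/5,D/5]$.

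For real $s\in(0,1)$, define a problem $\Pi_s$ as follows. The input reveals the region. It also reveals $x_{T_q}$ in regions $q<s$, $x_0$ in regions $q\ge s$, and the point of $[0,1]$ in the calibration region. For rational $q$, let $\Pi_{q,t}$ be $\Pi_q$ with the input in region $q$ refined to $x_t$.

Let $F^-$ predict $a_0$ in every region $q$ and use $z=1/2$. Each $r_t$ is independent of $y$, so $F^-$ has the same risk $R^0$ in all these problems. Let $F^+$ differ from $F^-$ only in $z$ and have risk $R^0+D/10$. By consistency, each interval
$$I_s:=\big(\bar J_s(F^-),\ \bar J_s(F^+)\big)$$
is nonempty.

Fix $s<s'$ and a rational $q$ strictly between them. Put $T=T_q$ and $\Delta=D/(10T)$, so that $p_q\delta_q>2\Delta$. For $1\le t\le T$, let $F_t$ predict $f_t$ in region $q$ and $a_0$ in the other rational regions. Choose its $z$ so that
$$R_{q,t-1}(F_t)=R^0+(t-2)\Delta.$$
This is possible because the required adjustment is at most $p_qD+D/10\le D/5$. Lemma 2 then gives $R_{q,t}(F_t)>R^0+t\Delta$.

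Applying (12) and consistency in alternation, we obtain
$$\begin{aligned}\bar J_s(F^-)&\ge\bar J_{q,0}(F^-)>\bar J_{q,0}(F_1)\ge\bar J_{q,1}(F_1)>\bar J_{q,1}(F_2)\ge\cdots\\&\ge\bar J_{q,T}(F_T)>\bar J_{q,T}(F^+)\ge\bar J_{s'}(F^+).\end{aligned}$$
So the uncountably many nonempty open intervals $I_s$ are pairwise disjoint. This is impossible, since each contains a rational number. ∎

## D Proof of Theorem 4

**Upper bounds.** Let $d<\infty$. Choosing an origin and a basis of the affine hull gives (3) with $\theta,\phi\in\mathbb R^d$. All the maps are bounded because the loss is bounded and the dimension is finite. Theorem 1(b) gives $k(\ell)\le d+1$. In the ellipsoidal case, take the center as the origin and choose the basis so that $\|\theta(a)\|=1$. Theorem 1(a) then gives $k(\ell)\le d$.

For the lower bounds, consider a consistent additive objective as in the definition of $k(\ell)$, with $\mathcal U\subset\mathbb R^k$. Fix a finite $n$ with $1\le n\le d$. The functionals $v\mapsto v(y)-v(y_0)$ separate functions modulo constants. So there are labels $y_0,\dots,y_n$ for which the vectors
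$$L_a:=\big(\ell(a,y_i)-\ell(a,y_0)\big)_{i=1}^n$$
affinely span $\mathbb R^n$. Identify a fully supported distribution $\eta$ on these labels with its last $n$ coordinates. For $r\in(0,G)$, define
$$\psi_a(r,\eta):=\min_{u\in\mathcal U}\{\eta(A(a,u,\cdot))+rB(a,u)\}.$$
This is a concave function on an open convex subset of $\mathbb R^{n+1}$. On a finite input space, $\bar J(f)=\mathbb E_{\rm tr}[\psi_{f(x)}(r(x),\eta_x)]$.

**Step 1: consistency forces linearity.** Let $Z\subset\mathbb R^2$ consist of all points
$$\big(r\,\eta(\ell_a-\ell_b),\ \psi_a(r,\eta)-\psi_b(r,\eta)\big).$$
Then $Z=-Z$. Take $z_1,z_2\in Z$ and small $p_1,p_2\ge0$. The point $p_1z_1+p_2z_2$ equals $(R(f)-R(f'),\bar J(f)-\bar J(f'))$ in a problem with three inputs. Two of them have masses $p_1,p_2$ and realize $z_1,z_2$. On the third, $f=f'$ and the importance is chosen to make $\mathbb E_{\rm tr}[r]=1$.

If $Z$ spanned $\mathbb R^2$, we could realize a positive multiple of $(1,0)$ in this way, contradicting consistency. So $Z$ lies on a line through the origin. It contains a point with positive first coordinate, and the second coordinate of that point is positive by consistency. Hence, for some $\lambda>0$ and all $a,b$,
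$$\psi_a(r,\eta)-\psi_b(r,\eta)=\lambda r\,\eta(\ell_a-\ell_b).\tag{15}$$

**Step 2: the Hessian has rank at most $k$.** We use Alexandrov's theorem in the following form (Rockafellar and Wets, 1998, Theorem 13.51). At almost every point, a finite concave function is differentiable and its gradient is differentiable relative to the set where the gradient exists. The derivative is a symmetric negative semidefinite matrix.

Wherever $\nabla\psi_a$ exists, it is the slope of a minimizing affine function. It therefore lies in the image of the Lipschitz map
$$u\mapsto\big(B(a,u),\ (A(a,u,y_i)-A(a,u,y_0))_{i=1}^n\big).$$

Suppose that $\nabla^2\psi_a$ has rank above $k$ on a set of positive measure. Then, for some set $I$ of $k+1$ coordinates, its principal submatrix on $I$ is invertible on a set of positive measure. By Fubini's theorem, this set has a slice $E$, parallel to the coordinates $I$, of positive $(k+1)$-dimensional measure.

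Let $F=(\nabla\psi_a)_I$ on $E$. For each $z\in E$, there is an integer $j$ such that
$$\|F(z')-F(z)\|\ge\|z'-z\|/j\quad\text{for all }z'\in E\text{ with }\|z'-z\|<1/j.$$
So $E$ is a countable union of pieces on which $F$ has a Lipschitz inverse. But $F(E)$ lies in a Lipschitz image of a subset of $\mathbb R^k$, so it is null in $\mathbb R^{k+1}$. Hence $E$ is null, a contradiction.

**Step 3: the ellipsoid.** Choose a countable $\mathcal A_0\subset\mathcal A$ whose vectors $L_a$ are dense in $\{L_a:a\in\mathcal A\}$. Choose a point at which Step 2 applies to every $a\in\mathcal A_0$. By (15), at this point
$$-\nabla^2\psi_a=\begin{pmatrix}\alpha&(\beta-\lambda L_a)^\top\\ \beta-\lambda L_a&H\end{pmatrix}\succeq0,$$
with $\alpha,\beta,H$ independent of $a$. Semidefiniteness puts every $\beta-\lambda L_a$ in the range of $H$. These vectors span $\mathbb R^n$, so $H\succ0$ and $k\ge n$. This proves $k\ge d$, including the case $d=\infty$.

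If $k=d$, take $n=d$. The Schur complement of $H$ must vanish, so
$$(\beta-\lambda L_a)^\top H^{-1}(\beta-\lambda L_a)=\alpha.$$
This holds on $\mathcal A_0$, and on $\mathcal A$ by density. We have $\alpha>0$ because the $L_a$ are not all equal. Since $\bar\ell_a\mapsto L_a$ extends to an affine isomorphism of the hulls, the loss is ellipsoidal. ∎

## E Proof of Proposition 1

Take $\zeta_1,\dots,\zeta_T$ and $r_t$ as in the proof of Lemma 2, and put $\zeta_0=0$. In problem $t$, the input is $(\zeta_0,\dots,\zeta_t)$ and the importance is $r_t$. Class 1 has conditional probability $(1-\zeta_t)/4$, class 2 has probability $1/4$, and class 3 has the rest. We compare the constant classifiers $1$ and $2$.

Let $g$ be an auxiliary model for problem $t-1$. In that problem, the loss of classifier 2 is Bernoulli$(3/4)$ and independent of $g$ under the training distribution. The same is true of classifier 1 in problem $t$. The training and test laws of $g$ agree in the two problems. Hence $\bar J_t(1)\le\bar J_{t-1}(2)$.

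Since $J$ is normalized, some $t\in\{1,\dots,T\}$ satisfies $\bar J_{t-1}(2)\le\bar J_t(2)+1/T$. For this $t$ we have $\bar J_t(1)\le\bar J_t(2)+1/T$, while (14) gives
$$R_t(1)-R_t(2)=\tfrac14\mathbb E[r_t\zeta_t]\ge\frac1{8\sqrt{2T}}\ge\frac1{12\sqrt T}.\qquad∎$$
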